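\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem*{assumption*}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{The smallest attainable order of bias in overidentified linear models with heteroskedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximately unbiased IV estimator removes the leading term of a bias expansion. This paper asks how many terms any estimator can remove. The design is fixed, the errors are independent with unknown and unequal distributions, and their scale $\sigma$ tends to zero. Let $d$ be the fewest observations whose deletion makes the true first stage fail the rank condition. Every estimator has locally worst-case bias at least a constant times $\sigma^{d+1}$. A nonlinear jackknife estimator, first-order equivalent to TSLS, attains this rate under a leave-out rank condition. With $L$ endogenous regressors and controls in total, the condition holds if no leverage exceeds $1/(2L+2)$. For $N$ observations and a first stage in general position, the optimal rate is then $\sigma^{N-L+2}$, whatever the number of instruments. The overidentifying restrictions are essential: with $m$ cases per judge, no smooth estimand extending the structural coefficient can be debiased beyond $\sigma^{m+1}$ once they are dropped. For one regressor and no controls, I find the optimal order in every design. Among observations with a nonzero first stage, each one with leverage below one adds one order, and all those with leverage one add a single order between them.
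\end{abstract}

\noindent\textbf{\textit{Keywords:}} Approximate bias, instrumental variables, overidentification, jackknife, heteroskedasticity, leverage, minimax lower bound

\section{Introduction}

Applied researchers often have many more instruments than endogenous regressors. A judge design, for example, has one instrument per judge. Two-stage least squares (TSLS) is biased in such designs, and its competitors are usually ranked by \emph{approximate bias}, the mean of the terms of an estimator that are at most quadratic in the errors. This criterion goes back to Nagar (1959) and motivates the jackknife IV estimators (JIVEs) of Phillips and Hale (1977), Angrist, Imbens and Krueger (1999) and Ackerberg and Devereux (2009). Wang (2023) extends it to wider classes of estimators, derives UOJIVE1 and UOJIVE2 from it under homoskedasticity, and studies how they fare with heteroskedasticity and high leverage.

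Once the quadratic term is gone, a cubic term remains, and then a quartic one. How far can the corrections go? This paper answers the question when the errors are independent but their distributions are otherwise unknown. As in Kadane (1971), I hold the design fixed and let the error scale $\sigma$ go to zero, so that the concentration parameter grows like $\sigma^{-2}$. The bounds concern exact bias, in the worst case over a neighborhood of a parameter value and over error distributions.

The answer is a count of observations. Let $d$ be the fewest observations whose deletion would make the coefficient unidentified even if the first stage were known. There are three findings.
\begin{enumerate}
\item No estimator has bias of smaller order than $\sigma^{d+1}$. Under a leave-out rank condition, a new estimator attains this order with the first-order variance of TSLS (Theorems \ref{thm:lower} and \ref{thm:upper}). Any number of endogenous regressors and controls is allowed. With one endogenous regressor, the condition holds in every group design with at least four observations per group and controls that are constant within groups.
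\item Overidentification, which causes the bias of TSLS, is what makes this order reachable. Take $N$ cases, an intercept, and judges of distinct leniencies who hear $m\geq4$ cases each. The optimal bias is of order $\sigma^{N-m+1}$. If the overidentifying restrictions are dropped, it is at least of order $\sigma^{m+1}$, however many judges there are (Theorem \ref{thm:robust}).
\item With one regressor and no controls, the optimal order can be found without any condition on the design (Theorem \ref{thm:leverage}). Leverage below one costs nothing in order. Observations with leverage one count together as at most one observation.
\end{enumerate}

Earlier work on higher-order bias analyzes particular estimators to a fixed order; see Sawa (1973), Iglesias and Phillips (2012) and Liu-Evans and Phillips (2018). Koles\'ar (2013) and Chao, Swanson and Woutersen (2023) remove own-observation bias under heteroskedasticity with instruments that are linear in the regressors, and Goldsmith-Pinkham, Hull and Koles\'ar (2025) review these estimators. I keep their leave-out principle and make the instrument nonlinear. Corrections of arbitrary order exist for smooth functionals of random samples (Withers and Nadarajah, 2012) and for nuisance parameters in moment conditions (Bonhomme et al., 2026; Chetverikov, S{\o}rensen and Tsyvinski, 2026). In the Gaussian model, Hirano and Porter (2015) rule out exact unbiasedness, while Andrews and Armstrong (2017) obtain it when the first-stage sign and reduced-form covariance are known. To my knowledge, the highest order that a given IV design permits has not been determined before.

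Several tools are borrowed. The first lower bound uses the classical fact that an expectation under coin tosses is a polynomial in the success probability (Halmos, 1946; see also Jiao et al., 2015). Leave-out rank conditions appear in Kline, Saggio and S{\o}lvsten (2020) and Anatolyev and S{\o}lvsten (2023). A count like $d$ governs breakdown points in regression (Mili and Coakley, 1996). The main step, Lemma \ref{lem:onto}, starts from the duality between powers of linear forms and vanishing polynomials that is used for ridge functions and power ideals (Lin and Pinkus, 1993; Ardila and Postnikov, 2010).

Section \ref{sec:setup} gives the model. Section \ref{sec:order} defines the optimal order and bounds it. Sections \ref{sec:construct} and \ref{sec:bias} construct the new estimator and show that it attains the bound. Section \ref{sec:leverage} treats leverage one, Section \ref{sec:examples} works through examples, and Section \ref{sec:conclusion} concludes. Proofs not given in the text are in the appendices.

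\section{Model setup and existing estimators}\label{sec:setup}

\subsection{Linear model with independent errors}

The model is
\begin{equation}\label{eq:model}
y=X\beta+W\gamma+\epsilon,\qquad X=Z\pi+\eta .
\end{equation}
There are $N$ observations. The matrix $X$ holds $L_1\geq1$ endogenous regressors, $W$ holds $L_2\geq0$ controls, and $L=L_1+L_2$. An intercept counts as a control. The matrices $Z$ and $W$ are nonrandom and have full column ranks $K$ and $L_2$, with $\col(W)\subseteq\col(Z)$. The parameter is $\theta=(\beta,\gamma,\pi)$ and the target is $\beta$. The rows $e_i=(\epsilon_i,\eta_i)$ of the error matrix $e$ are independent with mean zero. Their distributions are unknown and may differ across $i$.

Let $P_Z$ be the projection on $\col(Z)$. Its diagonal entries $D_i$ are the leverages, and $D=\diag(D_i)$. Put $\tilde Z=(I-P_W)Z$. For a set $S$ of observations, the subscripts $S$ and $-S$ keep and delete those rows. Norms are Euclidean or Frobenius unless marked otherwise. The support of a vector is the set of its nonzero coordinates.

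\subsection{Existing estimators}

Without controls, the estimators considered by Wang (2023) have the form $(\hat X'X)^{-1}\hat X'y$, where $\hat X=CX$ for a fixed matrix $C$. TSLS takes $C=P_Z$. The choices
\[
C=(I-D+\omega I)^{-1}(P_Z-D+\omega I)\qquad\text{and}\qquad C=P_Z-D+\omega I
\]
give JIVE1 and JIVE2 at $\omega=0$, and UOJIVE1 and UOJIVE2 at $\omega=(L+1)/N$. In each case $C$ is symmetric or satisfies $CZ=Z$.

\section{Order of the bias}\label{sec:order}

\subsection{Definition of the optimal order}

\begin{definition}
For a parameter set $\Theta$ and $\sigma>0$, the minimax bias is
\[
B(\Theta,\sigma)=\inf_{\hat\beta}\ \sup\ \lVert E[\hat\beta]-\beta\rVert .
\]
The supremum is over $\theta\in\Theta$ and over independent mean-zero errors with $\lVert e_i\rVert\leq\sigma$. The infimum is over all estimators, which may depend on $Z$, $W$, $\Theta$ and $\sigma$. An estimator without a mean has infinite bias. The \emph{optimal order} at $\theta_0$ is $r$ if, for every sufficiently small closed ball $\Theta$ centered at $\theta_0$, the ratio $B(\Theta,\sigma)/\sigma^r$ stays bounded away from zero and infinity as $\sigma\to0$.
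\end{definition}

A lower bound for bounded errors holds for every larger class of errors. The upper bound in Section \ref{sec:bias} needs only finite moments.

\begin{definition}
The \emph{deletion number} $d(\pi)$ is the smallest size of the support of $Z\pi b+Wg$ over $b\in\R^{L_1}\setminus\{0\}$ and $g\in\R^{L_2}$.
\end{definition}

Say that a set $S$ of observations \emph{identifies} $\beta$ if $(Z\pi b+Wg)_S=0$ implies $b=0$. Then $d(\pi)$ is the fewest observations that must be deleted for the rest to stop identifying $\beta$. The usual rank condition is $d(\pi)\geq1$. A set $S$ identifies $\beta$ exactly when $(I-P_{W_S})Z_S\pi$ has full column rank, so
\[
\Pi_d=\{\pi:d(\pi)\geq d\}
\]
is open. If every $L$ rows of $[Z\pi\ \ W]$ are linearly independent, I say that the first stage is in \emph{general position}. In that case $d(\pi)=N-L+1$.

\subsection{Order of existing estimators}

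For a smooth estimator, approximate bias is the $\sigma^2$ term of the bias. Under heteroskedasticity the estimators of Section \ref{sec:setup} do not remove it in a fixed design. To see this, let $L=1$ and $K\geq2$, write $\mu=Z\pi$, and suppose $\mu'C\mu\neq0$ for all nonzero $\mu\in\col(Z)$. Expanding $(CX)'\epsilon/(CX)'X$ gives
\[
E[\hat\beta]-\beta=\frac1{\mu'C\mu}\sum_{i=1}^N\left[C_{ii}-\frac{(C\mu)_i\,(C\mu+C'\mu)_i}{\mu'C\mu}\right]E[\epsilon_i\eta_i]+O(\sigma^3).
\]
With $CZ=Z$ and equal covariances, the brackets sum to $\operatorname{tr}(C)-2$, which is Wang's formula. With unrestricted covariances, every bracket must vanish. If it vanishes on an open set of $\mu$, it vanishes for all nonzero $\mu\in\col(Z)$. Choosing $\mu$ with $(C\mu)_i=0$ gives $C_{ii}=0$. If $C$ is symmetric or $CZ=Z$, the brackets then sum to $-2\lVert C\mu\rVert^2/\mu'C\mu\neq0$, a contradiction.

\subsection{A lower bound for all estimators}

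Fix $\theta_0$ with $d=d(\pi_0)\geq1$. Choose $v=Z\pi_0b+Wg$ with $\lVert b\rVert=1$ and exactly $d$ nonzero entries. Define a curve $\theta_t$ by
\[
Z\pi_t=Z\pi_0+t\,vb',\qquad \beta_t=\beta_0+\frac{t}{1+t}\,b,\qquad \gamma_t=\gamma_0+\frac{t}{1+t}\,g .
\]

\begin{theorem}\label{thm:lower}
Let $h=\sigma/(5\lVert v\rVert_\infty)$. If $h\leq1/2$ and $\Theta$ contains $\theta_t$ for all $|t|\leq h$, then
\[
B(\Theta,\sigma)\geq\left(\frac{\sigma}{10\lVert v\rVert_\infty}\right)^{d+1}.
\]
In particular, this holds for every neighborhood $\Theta$ of $\theta_0$ and all small $\sigma$.
\end{theorem}

The proof, in Appendix \ref{app:lower}, moves the first stage along a single line. It makes no use of the other $KL_1-1$ unknown first-stage coefficients. One might therefore expect the bound to be far from sharp when each coefficient is estimated from a handful of observations. The next result confirms this expectation if the overidentifying restrictions are not used.

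\subsection{A lower bound without the overidentifying restrictions}

Let $L_1=1$. The unrestricted reduced form allows $(E[y],E[X])$ to be any point of $\col(Z)^2$. Call a smooth real function $\psi$ an \emph{extension of $\beta$} if it is defined on an open neighborhood $\mathcal N\subseteq\col(Z)^2$ of $(\beta_0Z\pi_0+W\gamma_0,Z\pi_0)$ and satisfies
\begin{equation}\label{eq:extension}
\psi(\beta\mu+W\gamma,\mu)=\beta
\end{equation}
there. The TSLS estimand under heterogeneous effects is one example.

\begin{theorem}\label{thm:robust}
Let $L_1=1$. Suppose $\col(Z)$ is spanned by $\col(W)$ and vectors with at most $m$ nonzero entries each. Let $\psi$ be any extension of $\beta$. Consider all distributions with independent rows $(y_i,X_i)$, each within distance $\sigma$ of its mean, and with $(E[y],E[X])\in\mathcal N$. There is $c>0$ such that, for all small $\sigma$, every estimator of $\psi(E[y],E[X])$ has worst-case bias at least $c\sigma^{m+1}$.
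\end{theorem}

The proof is in Appendix \ref{app:lower}. The theorem limits any jackknife, bootstrap or analytic correction that works by debiasing a function of the unrestricted reduced form. Reaching $\sigma^{d+1}$ requires a different construction.

\section{From JIVE to PJIVE}\label{sec:construct}

For an instrument $\hat X$ with $\hat X'W=0$, the estimation error is $(\hat X'X)^{-1}\hat X'\epsilon$. Leaving observations out makes $\hat X'\epsilon$ exactly mean zero. The remaining bias comes from the randomness of $\hat X'X$. I therefore add polynomials in the leave-out residuals to the instrument, chosen to make $\hat X'X$ constant up to terms of degree $d$ in the errors. I call the result the polynomial JIVE (PJIVE).

\subsection{A leave-out condition}

A \emph{basis} is a set of $K$ linearly independent rows of $Z$. Let $\kappa=1$ if $L_1=1$, and $\kappa=L_1+1$ otherwise.

\begin{assumption*}[\textbf{LO}]
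After deleting any set of at most $L-1$ linearly independent rows of $Z$, and at most two further rows, the remaining rows contain $\kappa$ disjoint bases.
\end{assumption*}

With one endogenous regressor, the assumption asks only that $Z$ keep full rank after these deletions.

\begin{lemma}\label{lem:sufficient}
Assumption LO holds if $\max_iD_i\leq1/(L+\kappa+1)$, and so if $\max_iD_i\leq1/(2L+2)$. It also holds if every row of $Z$ occurs at least $\kappa+3$ times.
\end{lemma}

Both conditions allow $K$ to be proportional to $N$. The second also allows the number of controls to be proportional to $N$.

\subsection{Polynomials in leave-out residuals}

Consider the nonzero vectors $u\in\R^N$ with $W'u=0$. Let $\cU$ contain one such vector for each inclusion-minimal support, and write $S(u)$ for that support. Without controls, $\cU$ can be taken to be the unit vectors. With only an intercept, it consists of differences of two unit vectors. Two facts will be used.

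First, every vector orthogonal to $W$ is a linear combination of members of $\cU$ whose supports lie in its own. Indeed, subtracting a suitable multiple of one such member shrinks the support. Second, deleting one index from $S(u)$ leaves at most $L_2\leq L-1$ linearly independent rows of $W$, and these rows are also independent in $Z$. Hence $Z_{-S(u)}$ has full column rank under Assumption LO.

Define the spaces of first-stage residuals
\[
\cE=\{\xi\in\R^{N\times L_1}:Z'\xi=0\},\qquad \cE_S=\{\xi\in\cE:\xi_S=0\}.
\]
Let $\hat\pi_u$ be the OLS coefficient of $X$ on $Z$ with the rows $S(u)$ left out. Let $R_uX$ be the residuals of that regression, with zeros in the omitted rows. Then $R_u$ is the orthogonal projection on $\cE_{S(u)}$. Neither $\hat\pi_u$ nor $R_uX$ depends on $X_{S(u)}$.

Let $\cH_k$ be the space of real homogeneous polynomials of degree $k$ on $\cE$. Let $\cH_{k,u}$ be the subspace of those with $p(\xi)=p(R_u\xi)$. The key fact is that these leave-out polynomials can reproduce any polynomial of degree below $d(\pi)$.

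\begin{lemma}\label{lem:onto}
Under Assumption LO, for $1\leq k<d(\pi)$, the linear map
\[
\Lambda_{k,\pi}:\ \bigoplus_{u\in\cU}\cH_{k,u}\longrightarrow\cH_k^{1\times L_1},\qquad (p_u)_{u\in\cU}\longmapsto\sum_{u\in\cU}p_u\;u'Z\pi
\]
is onto.
\end{lemma}

Lemmas \ref{lem:sufficient} and \ref{lem:onto} are proved in Appendix \ref{app:construct}.

\subsection{Construction of PJIVE}

Let Assumption LO hold and fix $d\geq1$ with $\Pi_d$ nonempty. The instrument is
\begin{equation}\label{eq:instrument}
\hat X=\sum_{u\in\cU}u\,a_u',\qquad a_u=\sum_{k=0}^{d-1}a_{u,k}(\hat\pi_u,R_uX)\in\R^{L_1}.
\end{equation}
Each entry of $a_{u,k}(\pi,\cdot)$ will lie in $\cH_{k,u}$, with coefficients that are smooth in $\pi\in\Pi_d$. Every $X$ can be written uniquely as $Z\pi+\xi$ with $\xi\in\cE$. In these coordinates, let $G_k(\pi,\xi)$ be the value of $\hat X'X$ when only the terms of degrees $0,\dots,k$ are included in $a_u$. It is smooth on a neighborhood of $\Pi_d\times\{0\}$. I choose the terms recursively so that
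\begin{equation}\label{eq:flat}
G_k(\pi,\xi)=I+O(\lVert\xi\rVert^{k+1})\quad\text{as }\xi\to0,
\end{equation}
uniformly on compact subsets of $\Pi_d$.

\medskip\noindent\textbf{Degree zero.} Let $J(\pi)=(\pi'\tilde Z'\tilde Z\pi)^{-1}\pi'\tilde Z'$. Its rows are orthogonal to $W$. Expanding them in a fixed basis of $\col(W)^\perp$ drawn from $\cU$ gives smooth vectors $a_{u,0}(\pi)$ with $\sum_ua_{u,0}(\pi)u'=J(\pi)$. Since $J(\pi)Z\pi=I$, Eq.~(\ref{eq:flat}) holds for $k=0$.

\medskip\noindent\textbf{Degree $k$, for $1\leq k<d$.} Taylor's theorem and the previous step give
\[
G_{k-1}(\pi,\xi)=I+F_k(\pi,\xi)+O(\lVert\xi\rVert^{k+1}),
\]
where the entries of $F_k(\pi,\cdot)$ lie in $\cH_k$ and are smooth in $\pi$. Write $\Lambda=\Lambda_{k,\pi}$ as a matrix in fixed bases. By Lemma \ref{lem:onto}, it has the right inverse $\Lambda'(\Lambda\Lambda')^{-1}$, which is smooth on $\Pi_d$. Applying this inverse to each row of $-F_k$ defines $a_{u,k}$ with
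\[
\sum_{u\in\cU}a_{u,k}(\pi,R_u\xi)\,u'Z\pi=-F_k(\pi,\xi).
\]
Now $R_uX=R_u\xi$, $\hat\pi_u=\pi+O(\lVert\xi\rVert)$ and $u'X=u'Z\pi+O(\lVert\xi\rVert)$. Therefore $G_k-G_{k-1}=-F_k+O(\lVert\xi\rVert^{k+1})$, which proves Eq.~(\ref{eq:flat}).

\medskip\noindent\textbf{Truncation.} Let $\Theta$ be a compact parameter set on which $d(\pi)\geq d$. Choose a compact $\mathcal K\subset\Pi_d$ whose interior contains every $\pi$ occurring in $\Theta$. In Eq.~(\ref{eq:instrument}), set $a_u=0$ unless $\hat\pi_u\in\mathcal K$ and $\lVert R_uX\rVert\leq1$. Each $a_u$ is then a bounded function of $X_{-S(u)}$. Finally, define
\[
\hat\beta_{PJIVE}=\begin{cases}(\hat X'X)^{-1}\hat X'y&\text{if }\lVert\hat X'X-I\rVert\leq1/2,\\0&\text{otherwise.}\end{cases}
\]
The estimator uses neither $\sigma$ nor any other feature of the error distributions.

\section{Bias of PJIVE}\label{sec:bias}

\begin{lemma}\label{lem:expansion}
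Under Assumption LO, let $\Theta$ be compact with $d(\pi)\geq d\geq1$ on $\Theta$. There is a constant $c$ such that, for every $\theta\in\Theta$ and every value of $e$,
\begin{align}
\lVert\hat\beta_{PJIVE}-\beta\rVert&\leq c\lVert e\rVert,\label{eq:size}\\
\lVert\hat\beta_{PJIVE}-\beta-J(\pi)\epsilon\rVert&\leq c\lVert e\rVert^2,\label{eq:first}\\
\lVert\hat\beta_{PJIVE}-\beta-\hat X'\epsilon\rVert&\leq c\lVert e\rVert^{d+1}.\label{eq:high}
\end{align}
\end{lemma}

The proof is in Appendix \ref{app:construct}. By Eq.~(\ref{eq:size}), PJIVE has every moment that the errors have. Since $J(\pi)\epsilon$ is the linear term of TSLS, Eq.~(\ref{eq:first}) says that the two estimators are first-order equivalent.

\begin{theorem}\label{thm:upper}
Under Assumption LO, let $\Theta$ be compact with $d(\pi)\geq d\geq1$ on $\Theta$. There is a constant $c$, depending on the design and $\Theta$, such that
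\[
\lVert E[\hat\beta_{PJIVE}]-\beta\rVert\leq c\,\max_iE\lVert e_i\rVert^{d+1}
\]
for all $\theta\in\Theta$ and all independent mean-zero errors. Consequently, the optimal order at every $\theta_0$ satisfying the rank condition is exactly $d(\pi_0)+1$.
\end{theorem}

\begin{proof}
We have $\hat X'\epsilon=\sum_ua_u\,u'\epsilon$. The bounded vector $a_u$ depends only on observations outside $S(u)$, and $u'\epsilon$ depends only on observations inside it. Hence $E[\hat X'\epsilon]=0$, and Eq.~(\ref{eq:high}) gives the bound. Because $\Pi_{d(\pi_0)}$ is open, the bound applies with $d=d(\pi_0)$ on every small closed ball around $\theta_0$. Theorem \ref{thm:lower} matches it.
\end{proof}

\section{Observations with leverage one}\label{sec:leverage}

Assumption LO excludes $D_i=1$. Some such condition is necessary, because these observations obey a second lower bound.

\begin{lemma}\label{lem:levlower}
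Let $\Theta$ be a neighborhood of $\theta_0$, with $d(\pi_0)\geq1$. Let $v=Z\pi_0b+Wg$ with $\lVert b\rVert=1$, and let $n$ be the number of $i$ with $v_i\neq0$ and $D_i<1$. Then $B(\Theta,\sigma)\geq c\sigma^{n+2}$ for some $c>0$ and all small $\sigma$.
\end{lemma}

For one regressor and no controls, integration can replace the recursion of Section \ref{sec:construct}. The resulting instrument is only local, but it needs no assumption on $Z$.

\begin{lemma}\label{lem:levupper}
Let $\mu_0\in\col(Z)$, $S=\{i:\mu_{0i}\neq0,\ D_i<1\}$ and $n=|S|$. On a cube around $\mu_0$ in $\R^N$ there are smooth functions $H$ and $w_i$, $i\in S$, such that
\[
\sum_{i\in S}x_iw_i(x)=1-H(x),\qquad |H(x)|\leq c\lVert(I-P_Z)x\rVert^n .
\]
Each $w_i$ is free of $x_i$, and $H$ is free of $x_j$ whenever $D_j=1$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:leverage}.

\begin{theorem}\label{thm:leverage}
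Let $L_1=1$ and $L_2=0$, and let $Z$ be any design. Suppose $\mu_0=Z\pi_0\neq0$, and let $n$ be the number of $i$ with $\mu_{0i}\neq0$ and $D_i<1$. The optimal order at $\theta_0$ is $n+2$ if some observation has $\mu_{0j}\neq0$ and $D_j=1$. Otherwise it is $n+1$.
\end{theorem}

\begin{proof}
The lower bounds are Lemma \ref{lem:levlower} in the first case and Theorem \ref{thm:lower} in the second. For the upper bounds, choose $j$ with $\mu_{0j}\neq0$, taking $D_j=1$ if possible. When the ball $\Theta$ and $\sigma$ are small, $X$ lies in the cube of Lemma \ref{lem:levupper} and $X_j$ is bounded away from zero. Define
\[
\hat\beta=\sum_{i\in S}w_i(X)y_i+H(X)\frac{y_j}{X_j}=\beta+\sum_{i\in S}w_i(X)\epsilon_i+H(X)\frac{\epsilon_j}{X_j}.
\]
The last sum has mean zero and $H(X)=O(\sigma^n)$, so the bias is $O(\sigma^{n+1})$. If $D_j=1$, then $H(X)$ is independent of observation $j$. Since $E[\epsilon_j/X_j]=O(\sigma^2)$, the bias is then $O(\sigma^{n+2})$.
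\end{proof}

Wang (2023) opens with the saturated design $K=N$, where TSLS equals OLS. There $n=0$, so with one regressor and no controls no estimator improves on the order of the OLS bias.

\section{Examples}\label{sec:examples}

\subsection{Judge designs}

Table \ref{tab:orders} applies the theorems. In the second row, $Z\pi b+Wg$ can vanish on the cases of one judge in each court and on no others, so $d=N-mL_2$. Theorem \ref{thm:robust} caps the order in the same design at $m+1$ when the overidentifying restrictions are dropped.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Design & Controls & Optimal order\\
\midrule
Assumption LO, general position & any & $N-L+2$\\
$m\geq4$ cases per judge & $L_2$ court dummies & $N-mL_2+1$\\
At least two cases per judge & none & $N+1$\\
Exactly $k\geq1$ judges with one case & none & $N-k+2$\\
\bottomrule
\end{tabular}
\caption{Optimal orders. In the last three rows, $L_1=1$, $Z$ consists of judge dummies, and the leniencies are distinct and nonzero. Judges are nested in courts, with at least two judges per court.}
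\label{tab:orders}
\end{table}

\subsection{A closed form with many instruments}

With two cases per judge and no controls, the bounds can be made explicit for every $N=2K$. Index the cases of judge $j$ by $j1$ and $j2$, and put
\[
H_j=-\frac{(X_{j1}-X_{j2})^2}{2X_{j1}X_{j2}},\qquad
\hat\beta=\frac{1}{1-H_1\cdots H_K}\sum_{j=1}^K\frac{H_1\cdots H_{j-1}}{2}\left(\frac{y_{j1}}{X_{j2}}+\frac{y_{j2}}{X_{j1}}\right).
\]
Write $H=H_1\cdots H_K$. With $X$ in place of $y$, the sum telescopes to $1-H$. With $\epsilon$ in place of $y$, it is a mean-zero variable $U$. The bias is therefore $E[UH/(1-H)]$.

Let $\Theta=\{|\beta|\leq1,\ 1\leq\pi_j\leq2\text{ for all }j\}$ and $\sigma\leq1/4$. Then every $X_i\geq3/4$, so $|H_j|\leq4\sigma^2\leq1/4$ and $|U|\leq16\sigma/9$. Together with Theorem \ref{thm:lower} at $\beta_0=0$ and $\pi_{0j}=3/2$, this gives
\[
(\sigma/15)^{N+1}\leq B(\Theta,\sigma)\leq2\,(2\sigma)^{N+1}.
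\]
In this design the bounds thus also cover many-instrument asymptotics, with $K/N=1/2$ and fixed $\sigma\leq1/4$.

\section{Conclusion}\label{sec:conclusion}

With independent errors of unknown distribution, bias correction in a linear IV model must stop at order $d+1$. Under Assumption LO it can be carried that far, at no cost in first-order variance. For one regressor and no controls, the only other obstacle is leverage equal to one.

These results have three limits. The constant in Theorem \ref{thm:upper} depends on the design and may be very large, so PJIVE establishes what is attainable and is not proposed for routine use. The lower bounds use unequal, non-Gaussian error distributions, and I do not claim them for identically distributed or Gaussian errors. Finally, the optimal order remains open when $L\geq2$ and Assumption LO fails.

\appendix

\section{Proofs of the lower bounds}\label{app:lower}

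I use Chebyshev's extremal inequality. If $p$ is a polynomial of degree at most $n$, with $n\geq1$, and $0<h\leq1$, then
\begin{equation}\label{eq:cheb}
|p(-1)|\leq2^{n-1}h^{-n}\max_{|t|\leq h}|p(t)| .
\end{equation}

\subsection{A scalar submodel}\label{app:submodel}

Let $v=Z\pi_0b+Wg$ with $\lVert b\rVert=1$. Take independent pairs $(r_i,x_i)\in\R^2$ with $E[x]=\mu\in\col(Z)$ and $E[r]=\delta\mu$ for a scalar $\delta$. Generate the data by
\[
X=Z\pi_0+(x-v)b',\qquad y=X\beta_0+W\gamma_0+r .
\]
Then $Xb+Wg=x$. Hence model (\ref{eq:model}) holds with
\begin{gather*}
Z\pi=Z\pi_0+(\mu-v)b',\qquad\beta=\beta_0+\delta b,\qquad\gamma=\gamma_0+\delta g,\\
\epsilon=r-\delta x,\qquad\eta=(x-\mu)b'.
\end{gather*}
Call the law of $(r,x)$ \emph{admissible} if this parameter is in $\Theta$ and $\lVert e_i\rVert\leq\sigma$ for all $i$. Suppose $\hat\beta$ has worst-case bias $B<\infty$. Then $T=b'(\hat\beta-\beta_0)$ is a fixed function of $(r,x)$, and $|E[T]-\delta|\leq B$ under every admissible law.

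\subsection{Proof of Theorem \ref{thm:lower}}

For $|t|\leq h$, let the $\tau_i\in\{-h,h\}$ be independent with mean $t$. Set $r_i=v_i\tau_i$ and $x_i=v_i(1+\tau_i)$. Then $\mu=(1+t)v$ and $\delta=t/(1+t)$, so the parameter is $\theta_t$. The errors are
\[
\epsilon_i=\frac{v_i(\tau_i-t)}{1+t},\qquad\eta_i=v_i(\tau_i-t)b',
\]
and $\lVert e_i\rVert\leq2\sqrt5\,h\lVert v\rVert_\infty\leq\sigma$. The law is therefore admissible.

Only $d$ observations are random. Each takes two values that do not depend on $t$, with probabilities affine in $t$. So $E_t[T]$ is a polynomial in $t$ of degree at most $d$. The polynomial $p(t)=(1+t)E_t[T]-t$ has degree at most $d+1$, equals $1$ at $t=-1$, and satisfies $|p|\leq3B/2$ on $[-h,h]$. Eq.~(\ref{eq:cheb}) gives $B\geq(h/2)^{d+1}$. \qed

\subsection{Proof of Theorem \ref{thm:robust}}

Let $v_1,\dots,v_p$ be the spanning vectors with at most $m$ nonzero entries. I first show that, at some point of $\mathcal N$, the derivative of $\psi$ of order $m+1$ in some direction $(\alpha_1v_j,\alpha_2v_j)$ is nonzero.

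Suppose not. By polarization, for each $j$, all mixed derivatives of order $m+1$ within the plane spanned by $(v_j,0)$ and $(0,v_j)$ vanish on $\mathcal N$. Write $Z\pi_0=\sum_jt_j^0v_j+Wg$. For $t$ in a small cube around $t^0$, put $\mu(t)=\sum_jt_jv_j+Wg$. Let $w_j(t)$ be the derivative of $\psi$ in direction $(v_j,0)$ at $(\beta_0\mu(t)+W\gamma_0,\mu(t))$. Then $\partial^mw_j/\partial t_j^m=0$. Differentiating Eq.~(\ref{eq:extension}) with respect to $(\beta,\gamma)$ in direction $(1,-g)$ gives
\[
\sum_{j=1}^pt_jw_j(t)=1 .
\]
Let $A_j$ interpolate a function in the variable $t_j$ at $m+1$ fixed nodes of the cube and evaluate the interpolating polynomial at $t_j=0$. These operators commute and preserve constants. Also $A_j(t_jw_j)=0$, because $t_jw_j$ is a polynomial in $t_j$ of degree at most $m$ with no constant term. Applying $A_1\cdots A_p$ gives $0=1$, a contradiction.

Take a point and a direction with nonzero derivative. Let observation $i$ equal row $i$ of that point plus $(\alpha_1,\alpha_2)v_{ji}\tau_i$, with $\tau_i$ as in the previous proof and $h$ a small constant multiple of $\sigma$. The mean of any estimator is a polynomial in $t$ of degree at most $m$. Its finite difference of order $m+1$ at $t=0$, with step $h/(m+1)$, is zero. The same difference of the target has absolute value at least $c'h^{m+1}$ for some $c'>0$ and all small $h$. The bias at one of the nodes is thus at least $2^{-m-1}c'h^{m+1}$. \qed

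\section{Proofs for PJIVE}\label{app:construct}

\subsection{Proof of Lemma \ref{lem:sufficient}}

The base packing theorem of Edmonds (1965) states that the rows of $Z$ contain $p$ disjoint bases if and only if $|S|\geq p\,(K-\operatorname{rank}Z_{-S})$ for every set $S$ of rows. The number $K-\operatorname{rank}Z_{-S}$ is the dimension of the subspace of $\col(Z)$ supported in $S$. The principal submatrix of $P_Z$ on $S$ is positive semidefinite and acts as the identity on that subspace. Hence
\[
K-\operatorname{rank}Z_{-S}\leq\sum_{i\in S}D_i\leq|S|\max_iD_i .
\]
The leverage condition therefore yields $L+\kappa+1$ disjoint bases. Deleting at most $L+1$ rows leaves $\kappa$ of them intact.

For the last claim, a linearly independent set contains at most one copy of each row. At least $\kappa$ copies of every row thus survive the deletions. \qed

\subsection{Proof of Lemma \ref{lem:onto}}

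The proof counts the roots of a polynomial along lines, which the following lemma supplies.

\begin{lemma}\label{lem:line}
Under Assumption LO, let $S$ index at most $L-1$ linearly independent rows of $Z$. For a dense set of $a\in\cE_S$, there is $t\in\R^N$ such that $\diag(t)a\in\cE_S$ and the $t_i$, $i\notin S$, are pairwise distinct.
\end{lemma}

\begin{proof}
The condition $\diag(t)a\in\cE_S$ is the linear system
\begin{equation}\label{eq:line}
\sum_{m\notin S}t_mZ_m'a_m=0\quad\text{in }\R^{K\times L_1}.
\end{equation}
Fix distinct $i,j\notin S$. I claim that, for some $a\in\cE_S$, the matrices $Z_m'a_m$ with $m\notin S\cup\{i,j\}$ span $\R^{K\times L_1}$.

Suppose $L_1=1$. By Assumption LO, each $Z_m$ with $m\notin S$ is in the span of the other rows outside $S$. So the coordinate $a_m$ is not identically zero on $\cE_S$, and some $a\in\cE_S$ has $a_m\neq0$ for all $m\notin S$. The claim follows because the rows outside $S\cup\{i,j\}$ have rank $K$.

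Suppose $L_1\geq2$. Take disjoint bases $B_0,\dots,B_{L_1}$ outside $S\cup\{i,j\}$. For $m\in B_l$ with $l\geq1$, let $a_m$ be the $l$th unit row vector. Set $a_m=0$ outside the bases, and determine the rows in $B_0$ from $Z'a=0$. The matrices $Z_m'a_m$ with $m\in B_l$ span all matrices supported in column $l$. This proves the claim.

The spanning property says that some minor, a polynomial in $a$, is nonzero. It therefore holds on a dense open subset of $\cE_S$, and it holds there for all pairs $(i,j)$ at once after taking a finite intersection. For such an $a$ and each pair, Eq.~(\ref{eq:line}) has a solution with $t_i=1$ and $t_j=0$. A real vector space is not a finite union of proper subspaces, so some solution has $t_i\neq t_j$ for all pairs.
\end{proof}

Now let $\lambda=(\lambda_1,\dots,\lambda_{L_1})$ be a linear functional on $\cH_k^{1\times L_1}$ that vanishes on the range of $\Lambda_{k,\pi}$. Define $q:\cE\to\R^{L_1}$ by
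\[
q_l(\zeta)=\lambda_l\big(\langle\zeta,\cdot\rangle^k\big),
\]
where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Each $q_l$ is a homogeneous polynomial of degree $k$. The $k$th powers of linear forms span $\cH_k$, so it suffices to prove $q=0$.

\medskip\noindent\textbf{Step 1: $q$ vanishes on $\cE_S$ if $S$ identifies $\beta$.} Let $\zeta\in\cE_S$, and let $u\in\cU$ have $S(u)\subseteq S$. Then $R_u\zeta=\zeta$, so $\langle\zeta,\cdot\rangle^k\in\cH_{k,u}$. Applying $\lambda$ to its image under $\Lambda_{k,\pi}$ gives $u'Z\pi\,q(\zeta)=0$. These $u$ span all vectors that are supported in $S$ and orthogonal to $W$. Hence $(Z\pi q(\zeta))_S\in\col(W_S)$, and identification gives $q(\zeta)=0$.

\medskip\noindent\textbf{Step 2: downward induction.} Let $M=[Z\pi\ \ W]$. I show that $q$ vanishes on $\cE_S$ whenever the rows of $M_S$ are linearly independent, by downward induction on $|S|$. If $S$ identifies $\beta$, Step 1 applies. This covers $|S|=L$.

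Otherwise $|S|\leq L-1$, and there is $v=Z\pi b+Wg$ with $b\neq0$ and $v_S=0$. At least $d(\pi)$ indices $i$ have $v_i\neq0$. For each of them, $M_i$ is outside the row span of $M_S$. By induction, $q$ vanishes on $\cE_{S\cup\{i\}}$.

Since $\col(M)\subseteq\col(Z)$, the rows of $Z_S$ are linearly independent. Take $a$ and $t$ from Lemma \ref{lem:line}, and consider the line
\[
\zeta(s)=s\,a-\diag(t)a\in\cE_S .
\]
Row $i$ of $\zeta(s)$ vanishes at $s=t_i$. So each $q_l(\zeta(s))$ has at least $d(\pi)>k$ distinct roots in $s$, and it is identically zero. Its coefficient of $s^k$ is $q_l(a)$. Thus $q(a)=0$ on a dense subset of $\cE_S$, and so on all of $\cE_S$.

Taking $S$ empty gives $q=0$. \qed

\subsection{Proof of Lemma \ref{lem:expansion}}

Let $\hat\pi$ be the full-sample first-stage estimate, so that $X=Z\hat\pi+\xi$ with $\xi=(I-P_Z)\eta$. The estimates $\hat\pi$ and $\hat\pi_u$ differ from $\pi$ by $O(\lVert\eta\rVert)$, and $R_uX=R_u\eta$. By compactness and Eq.~(\ref{eq:flat}) with $k=d-1$, there are $\rho,c_1>0$ with the following property. For all $\theta\in\Theta$ and $\lVert\eta\rVert\leq\rho$, no truncation is active and
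\[
\lVert\hat X'X-I\rVert\leq c_1\lVert\eta\rVert^d\leq\tfrac12,\qquad\lVert\hat X'-J(\pi)\rVert\leq c_1\lVert\eta\rVert .
\]
Since $\hat X'W=0$,
\[
\hat\beta_{PJIVE}-\beta=\hat X'\epsilon+\big[(\hat X'X)^{-1}-I\big]\hat X'\epsilon .
\]
As $\hat X$ is bounded, all three inequalities follow in this case.

If $\lVert\eta\rVert>\rho$, each of the three left-hand sides is at most $c_2(1+\lVert\epsilon\rVert)$. This is because $\hat X$, $\beta$ and $J(\pi)$ are bounded, and so is $(\hat X'X)^{-1}$ whenever it is used. Since $\lVert e\rVert>\rho$, this bound is at most a constant times $\lVert e\rVert^p$ for each $p\in\{1,2,d+1\}$. \qed

\section{Proofs for leverage one}\label{app:leverage}

Recall that $D_j=1$ exactly when the $j$th unit vector is in $\col(Z)$. Equivalently, every vector orthogonal to $Z$ has a zero in position $j$.

\subsection{Proof of Lemma \ref{lem:levlower}}

Use the submodel of Appendix \ref{app:submodel}. Split the support of $v$ into $S$, where $D_i<1$, and $Q$, where $D_j=1$. Thus $|S|=n$. Fix a small $\alpha>0$, independent of $\sigma$. For $j\in Q$, let $m_j$ range over the segment from $v_j$ to $(1+\alpha)v_j$. Let $h=c_1\sigma$. The constants below do not depend on $\sigma$ or on the estimator.

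\medskip\noindent\textbf{Step 1: a family of laws.} Let the observations be independent, as follows.
\begin{itemize}
\item For $i\in S$, let $(r_i,x_i)=v_i(\rho,1+\tau)$, where each $(\rho,\tau)\in\{-h,h\}^2$ has probability $\frac14(1+\rho s/h^2+\tau t/h^2)$. This is a law if $|s|+|t|\leq h$, and the mean is $v_i(s,1+t)$.
\item For $j\in Q$, let $x_j=m_j$, and let $r_j\in\{-h,h\}$ have mean $s_j$.
\item For all other $i$, let $r_i=x_i=0$.
\end{itemize}
The mean of $x$ is in $\col(Z)$, since it differs from $(1+t)v$ only on $Q$. For fixed $m=(m_j)$, the expectation $E[T]$ is a polynomial in $(s,t,(s_j))$. Its total degree is at most $N$, and its total degree in $(s,t)$ is at most $n$. Let $w_0(t,m)$ and $w_j(t,m)$ be its derivatives in $s$ and $s_j$ at the point where $s$ and all $s_j$ are zero. Then $w_0$ has degree at most $n-1$ in $t$, and $w_0=0$ if $n=0$.

Set $s=\delta(1+t)$ and $s_j=\delta m_j$, so that $E[r]=\delta E[x]$. For small enough constants $\alpha,c_1,c_2$ and all small $\sigma$, the law is admissible whenever $|t|\leq h/2$ and $|\delta|\leq c_2h$. Thus $E[T]-\delta$ is a polynomial in $\delta$, of degree at most $N$, bounded by $B$ on $[-c_2h,c_2h]$. By Markov's inequality for polynomials, its derivative at zero is at most $N^2B/(c_2h)$ in absolute value. That is,
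\begin{equation}\label{eq:weights}
(1+t)w_0(t,m)+\sum_{j\in Q}m_jw_j(t,m)=1+O(B/h).
\end{equation}

\noindent\textbf{Step 2: $w_j$ is nearly constant in $m_j$.} Set $\delta=0$, and fix $t$ and the other coordinates of $m$. Let $\phi(r,x)$ be the mean of $T$ when $(r_j,x_j)$ is held at $(r,x)$. Then
\[
w_j=\frac{\phi(h,m_j)-\phi(-h,m_j)}{2h}.
\]
Take $z,z'$ in the range of $m_j$ with $|z-z'|\leq h$. Give observation $j$ either the uniform law on $\{(h,z),(-h,z')\}$ or the uniform law on $\{(-h,z),(h,z')\}$. Both choices are admissible with $\delta=0$. The two values of $E[T]$ differ by $h\,(w_j|_{m_j=z}-w_j|_{m_j=z'})$, so these two values of $w_j$ differ by at most $2B/h$. The range of $m_j$ is covered by $O(1/h)$ such steps. Hence $w_j$ varies by $O(B/h^2)$ over it.

\medskip\noindent\textbf{Step 3: extrapolation.} For $j\in Q$, define
\[
A_jf=\frac{(1+\alpha)f|_{m_j=v_j}-f|_{m_j=(1+\alpha)v_j}}{\alpha}.
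\]
These operators commute, preserve constants, and are bounded in the supremum norm by a constant. By Step 2, $A_j(m_jw_j)=O(B/h^2)$. Applying their product to Eq.~(\ref{eq:weights}) gives
\[
|1-(1+t)\bar w_0(t)|\leq c_3B/h^2\qquad\text{for }|t|\leq h/2,
\]
where $\bar w_0=(\prod_{j\in Q}A_j)w_0$. The polynomial $1-(1+t)\bar w_0(t)$ has degree at most $n$ and equals $1$ at $t=-1$. By Eq.~(\ref{eq:cheb}), or directly if $n=0$, we get $1\leq(4/h)^nc_3B/h^2$. Therefore $B\geq c\sigma^{n+2}$. \qed

\subsection{Proof of Lemma \ref{lem:levupper}}

If $n=0$, take $H=1$. Otherwise label $S=\{1,\dots,n\}$. Since $D_i<1$ on $S$, there is $\nu$ with $Z'\nu=0$ and $\nu_i\neq0$ for all $i\in S$. For a function $\varphi$ that is smooth near $\mu_0$, define
\[
(\mathcal I_i\varphi)(x)=\int_{x_i-\nu'x/\nu_i}^{x_i}\varphi(z,x_{-i})\,dz ,
\]
where $z$ takes the place of coordinate $i$. Because $\nu'\mu_0=0$, this function is smooth on a smaller neighborhood of $\mu_0$. The lower limit is free of $x_i$, so $\partial_i\mathcal I_i\varphi=\varphi$. The path of integration runs from the hyperplane $\{\nu'x=0\}$ to $x$. Hence $\varphi=O(|\nu'x|^k)$ implies $\mathcal I_i\varphi=O(|\nu'x|^{k+1})$.

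Put $f(x)=1/(x_1\cdots x_n)$ and $R=\mathcal I_1\cdots\mathcal I_n\,\partial_1\cdots\partial_nf$. On a small cube around $\mu_0$,
\[
R=O(|\nu'x|^n),\qquad\partial_1\cdots\partial_n(f-R)=0 .
\]
Let $A_i$ be the operator that sets $x_i$ equal to $\mu_{0i}$. Integrating the second identity over a box gives $\prod_{i=1}^n(1-A_i)(f-R)=0$. By telescoping,
\[
f-R=\sum_{i=1}^nf_i,\qquad f_i=A_i\prod_{l<i}(1-A_l)(f-R),
\]
and $f_i$ is free of $x_i$. Define $w_i=f_i\prod_{l\in S\setminus\{i\}}x_l$ and $H=x_1\cdots x_nR$. Then $\sum_{i\in S}x_iw_i=1-H$. The bound on $H$ holds because $\nu'x=\nu'(I-P_Z)x$. If $D_j=1$, then $j\notin S$ and $\nu_j=0$, so $x_j$ appears nowhere in the construction. \qed

\begin{thebibliography}{99}\small
\bibitem{} Ackerberg, D. and Devereux, P. (2009). Improved JIVE estimators for overidentified linear models with and without heteroskedasticity. \emph{Review of Economics and Statistics} 91.
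\bibitem{} Anatolyev, S. and S{\o}lvsten, M. (2023). Testing many restrictions under heteroskedasticity. \emph{Journal of Econometrics} 236.
\bibitem{} Andrews, I. and Armstrong, T. (2017). Unbiased instrumental variables estimation under known first-stage sign. \emph{Quantitative Economics} 8.
\bibitem{} Angrist, J., Imbens, G. and Krueger, A. (1999). Jackknife instrumental variables estimation. \emph{Journal of Applied Econometrics} 14.
\bibitem{} Ardila, F. and Postnikov, A. (2010). Combinatorics and geometry of power ideals. \emph{Transactions of the American Mathematical Society} 362.
\bibitem{} Bonhomme, S., Jochmans, K., Newey, W. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.
\bibitem{} Chao, J., Swanson, N. and Woutersen, T. (2023). Jackknife estimation of a cluster-sample IV regression model with many weak instruments. \emph{Journal of Econometrics} 235.
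\bibitem{} Chetverikov, D., S{\o}rensen, J. and Tsyvinski, A. (2026). Triple/double-debiased lasso. arXiv:2603.20134.
\bibitem{} Edmonds, J. (1965). Lehman's switching game and a theorem of Tutte and Nash-Williams. \emph{Journal of Research of the National Bureau of Standards} 69B.
\bibitem{} Goldsmith-Pinkham, P., Hull, P. and Koles\'ar, M. (2025). Leniency designs: An operator's manual. arXiv:2511.03572.
\bibitem{} Halmos, P. (1946). The theory of unbiased estimation. \emph{Annals of Mathematical Statistics} 17.
\bibitem{} Hirano, K. and Porter, J. (2015). Location properties of point estimators in linear instrumental variables and related models. \emph{Econometric Reviews} 34.
\bibitem{} Iglesias, E. and Phillips, G. (2012). Almost unbiased estimation in simultaneous equation models with strong and/or weak instruments. \emph{Journal of Business \& Economic Statistics} 30.
\bibitem{} Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. \emph{IEEE Transactions on Information Theory} 61.
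\bibitem{} Kadane, J. (1971). Comparison of k-class estimators when the disturbances are small. \emph{Econometrica} 39.
\bibitem{} Kline, P., Saggio, R. and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica} 88.
\bibitem{} Koles\'ar, M. (2013). Estimation in an instrumental variables model with treatment effect heterogeneity. Working paper.
\bibitem{} Lin, V. and Pinkus, A. (1993). Fundamentality of ridge functions. \emph{Journal of Approximation Theory} 75.
\bibitem{} Liu-Evans, G. and Phillips, G. (2018). On the use of higher order bias approximations for 2SLS and k-class estimators with non-normal disturbances and many instruments. \emph{Econometrics and Statistics} 6.
\bibitem{} Mili, L. and Coakley, C. (1996). Robust estimation in structured linear regression. \emph{Annals of Statistics} 24.
\bibitem{} Nagar, A. (1959). The bias and moment matrix of the general k-class estimators of the parameters in simultaneous equations. \emph{Econometrica} 27.
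\bibitem{} Phillips, G. and Hale, C. (1977). The bias of instrumental variable estimators of simultaneous equation systems. \emph{International Economic Review} 18.
\bibitem{} Sawa, T. (1973). Almost unbiased estimator in simultaneous equations systems. \emph{International Economic Review} 14.
\bibitem{} Wang, L. B. (2023). Estimating overidentified linear models with heteroskedasticity and outliers. arXiv:2305.17615.
\bibitem{} Withers, C. and Nadarajah, S. (2012). Nonparametric estimates of low bias. \emph{REVSTAT} 10.
\end{thebibliography}

\end{document}
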